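# Approximating the Minimum Hub Cover Problem in Truly Linear Time on Planar Graphs and Graphs with Strongly Sublinear Separators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the unweighted minimum hub cover problem, which arises in graph query processing. On a planar graph with $n$ vertices, layer decomposition reaches the ratio $(k+1)/k$ in time $2^{O(k)}n$. We remove the dependence on $k$ from the linear term. Our deterministic algorithm reaches the same ratio in time $O(n)+\min\{2^{O(k)}\tau,\,2^{O(k^2)}\}$, where $\tau$ is the optimal value. In particular, linear time suffices for the ratio $1+O(1/\sqrt{\log n})$ on planar graphs. On every fixed subgraph-closed class with strongly sublinear separators, a randomized variant reaches the ratio $(k+1)/k$ in expected time $O(n)+2^{k^{O(1)}}$. Both algorithms start by reducing the input, in linear time, to an equivalent covering instance with $O(\tau)$ vertices. We also show that the layer decomposition algorithm previously proposed for this problem has, as stated, an unbounded ratio.

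*Keywords:* approximation scheme, minimum hub cover problem, planar graph, kernelization, graph separators

## 1. Introduction

The *minimum hub cover (MHC)* problem asks for the fewest vertices whose closed neighborhoods together induce every edge of a graph. In a graph database, such neighborhoods serve as the units from which a subgraph query is matched, so a small cover keeps the search small (Jamil, 2011).

**Definition 1.** Let $G=(V,E)$ be a simple undirected graph, and let $N[v]$ be the closed neighborhood of $v$. A vertex *covers* the edge $e=uv$ if it belongs to $H(e)=N[u]\cap N[v]$. A *hub cover* is a set of vertices that covers every edge. The minimum size of a hub cover is denoted by $\tau$.

Yelbay et al. (2016) apply the layer decomposition of Baker (1994) to this problem. They state the ratio $(k+1)/k$ and the running time $O(8^kn)$ for planar graphs with $n$ vertices. Their algorithm needs a repair, described in Section 3.1, after which it reaches this ratio in time $2^{O(k)}n$. Under either bound, accuracy is paid for at every vertex of the input, and linear time yields only a constant relative error.

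We separate the cost of reading the graph from the cost of accuracy. We first shrink the instance to $O(\tau)$ vertices, then cut it into pieces with $O(k^2)$ vertices, and finally solve each distinct piece once. Following Bumpus et al. (2026), we call a running time of the form $O(n)+f(k)$ *truly linear*.

Our contributions are:

(i) a deterministic $(k+1)/k$-approximation for planar graphs that runs in time $O(n)+\min\{2^{O(k)}\tau,2^{O(k^2)}\}$ and linear space (Theorem 3.8);

(ii) a linear-time reduction to $O(\tau)$ vertices that preserves the optimal value, on every class of bounded expansion (Proposition 3.5);

(iii) a $(k+1)/k$-approximation in expected time $O(n)+2^{k^{O(1)}}$ on every subgraph-closed class with strongly sublinear separators (Theorem 4.2);

(iv) a counterexample to the earlier guarantee (Proposition 3.1).

## 2. Review of Related Literature

Apart from the treatment of isolated vertices, hub covers are the neighbourhood sets of Sampathkumar and Neeralagi (1985). The work closest to ours is Yelbay et al. (2016). Since MHC is a monotone first-order problem, the schemes of Dawar et al. (2006) and Dvořák (2020) also apply to it on minor-free graphs. In these schemes a function of $k$ multiplies a polynomial in $n$. On classes with strongly sublinear separators, Har-Peled and Quanrud (2017) handle domination problems by local search in time $n^{k^{O(1)}}$.

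Approximation through separators goes back to Lipton and Tarjan (1980), and Fomin et al. (2011) developed it for problems whose optimum may be much smaller than $n$. Applying separators to a linear kernel is a known strategy; see, for example, Borradaile et al. (2018). Dominating set has linear kernels on planar graphs (Alber et al., 2004), even in linear time (van Bevern et al., 2011), and on classes of bounded expansion (Drange et al., 2016). Our reduction follows the plan of Drange et al., which removes constraints first and candidate vertices afterwards. It also borrows the vertex orders and the greedy argument of Dvořák (2013), and the use of excluded bicliques by Philip et al. (2012) and Fabiański et al. (2019).

Truly linear algorithms for exact parameterized problems are studied by Bumpus et al. (2026) and Korhonen et al. (2026). Solving identical small subproblems only once is a classical device; see Buchsbaum et al. (1998). We are not aware of an earlier truly linear approximation scheme for MHC.

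## 3. Approximating MHC on Planar Graphs in Truly Linear Time

We begin with a formulation in which only some edges have to be covered. We then present the reduction and the algorithm. Graphs are given by adjacency lists on a RAM with $\Theta(\log n)$-bit words. Hidden constants may depend on the graph class but never on $k$. We assume $\tau\ge1$. We also assume $k\le n$, since $k=n$ already forces an optimal solution.

### 3.1. Problem Formulation

For a graph $K$ and a set $F\subseteq E(K)$ of *required* edges, let $\tau(K,F)$ be the optimal value of

$$\text{minimize}\quad \sum_{v\in V(K)}x_v, \tag{1}$$

$$\text{subject to}\quad \sum_{v\in H(e)}x_v\ge1,\qquad e\in F, \tag{2}$$

$$x_v\in\{0,1\},\qquad v\in V(K), \tag{3}$$

where $H(e)$ is taken in $K$. Thus $\tau=\tau(G,E)$.

It matters which edges are required, because a subgraph may retain an edge and lose the hub that covers it. In a plane graph, level 1 consists of the vertices on the exterior face. Level $\ell$ consists of the vertices on the exterior face once the lower levels are deleted. Algorithm 1 of Yelbay et al. (2016) returns the smallest of $k$ candidate solutions, and its $i$th candidate contains a hub cover of the subgraph *induced* by levels $i,\dots,i+k$. The next example contradicts their Proposition 3.1, as stated in the version available to us.

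**Proposition 3.1.** *For every $k\ge1$, that algorithm has an unbounded approximation ratio on plane graphs.*

*Proof.* Draw nested triangles $C_1,\dots,C_{2k}$, with $C_1$ outermost, and join consecutive triangles by one edge. Fix $t\ge2$. For each $\ell\in\{k+1,\dots,2k\}$, draw a wheel with $2t$ rim vertices in the face between $C_{\ell-1}$ and $C_\ell$, with its center inside its rim. Join one rim vertex to $C_{\ell-1}$. This rim is at level $\ell$, and the center is at level $\ell+1$.

The triangle vertices and the centers form a hub cover, so $\tau\le7k$. For each $i\le k$, levels $i,\dots,i+k$ contain a rim without its center. In the induced subgraph, the edges of this rim lie in no triangle, so covering them takes $t$ vertices. The ratio is therefore at least $t/(7k)$. □

The standard repair assigns each edge to one block of $k$ levels and lets that block use hubs from the two neighboring levels. Shifting then gives the ratio $1+2/k$ in time $2^{O(k)}n$, which is the benchmark for our algorithm. Essentially exponential dependence on $k$ cannot be avoided.

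**Corollary 3.2** (of Marx, 2007)**.** *Under the Exponential Time Hypothesis, there is no $\eta>0$ for which planar MHC has a deterministic $(k+1)/k$-approximation in time $2^{O(k^{1-\eta})}n^{O(1)}$.*

*Proof.* Marx (2007) excludes, under this hypothesis, a $(1-\varepsilon)$-approximation for planar maximum independent set in time $2^{O((1/\varepsilon)^{1-\eta})}n^{O(1)}$.

Take a planar graph with $n$ vertices, $m\le3n$ edges and independence number $\alpha\ge n/6$, and subdivide each edge twice. The new graph has no triangles, so its hub covers are its vertex covers, and its optimum is $n-\alpha+m\le24\alpha$. A cover contains an inner vertex of each subdivided edge, and both inner vertices if it contains neither end. A cover of size $s$ therefore gives a vertex cover of the original graph of size at most $s-m$. If $s$ is within $(k+1)/k$ of the optimum, the complement of this vertex cover has at least $(1-24/k)\alpha$ vertices. □

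### 3.2. Reduction to a Linear Number of Vertices

Fix a linear order on $V$. Let $W_r[v]$ be the set of vertices $z$ for which some walk of length at most $r$ from $v$ to $z$ has $z$ as its smallest vertex. In particular, $v\in W_r[v]$. Write $W_r[U]=\bigcup_{v\in U}W_r[v]$.

We need one property of classes of *bounded expansion*, which include the planar graphs. For each such class there is an integer $c$ such that an order with

$$|W_6[v]|\le c\qquad\text{for all }v\in V \tag{4}$$

can be computed in time $O(n)$ (Dvořák, 2013). We fix such an order.

Every vertex has fewer than $c$ smaller neighbors. Hence every subgraph with $s\ge1$ vertices has fewer than $cs$ edges, $G$ contains no $K_{c,c}$, and adjacency can be tested in constant time. Examining the pairs of smaller neighbors of each vertex lists all triangles in time $O(n)$. The lists $H(e)$ thus have total length $O(n)$ and are found in time $O(n)$.

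The sets $W_r[v]$ for $r\le3$ also take time $O(n)$. From each vertex $z$, run a breadth-first search of depth 3 through the vertices larger than $z$. By (4), each vertex is visited by at most $c$ of these searches. Sets of size at most $c$ can then be grouped by equality with radix sorting.

**Lemma 3.3.** *For $U\subseteq V$ and $r\le3$, there are at most $1+2^c|U|$ distinct sets of the form $W_r[v]\cap U$.*

*Proof.* Let $y$ be the largest member of a nonempty set $W_r[v]\cap U$, and let $z$ be any member. Joining their walks at $v$ gives a walk from $y$ to $z$ of length at most 6 whose smallest vertex is $z$. So the set is a subset of $W_6[y]$, where $y\in U$. □

The next lemma shows that a few edges suffice to test all small covers.

**Lemma 3.4.** *Fix an integer $q\ge0$. Given $E'\subseteq E$, one can find in time $O(1+\sum_{e\in E'}|H(e)|)$ a set $R_q(E')\subseteq E'$ of size $O(1)$ such that every set of at most $q$ vertices that covers $R_q(E')$ also covers $E'$. The constants depend only on $q$ and $c$.*

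*Proof.* Put $t=c^2$. Any $t$ edges have at least $c$ distinct ends. A vertex that covers all $t$ edges is equal or adjacent to each of $c$ chosen ends. Since $G$ contains no $K_{c,c}$, there are fewer than $2c$ such vertices.

We use recursion on $q$. If $|E'|\le qt$, return $E'$. Otherwise choose $B\subseteq E'$ with $|B|=qt+1$. If $q=0$, return $B$, which the empty set does not cover.

If $q\ge1$, let $V_B$ be the set of vertices that cover at least $t$ edges of $B$. Then $|V_B|\le2c\binom{qt+1}{t}$. For $z\in V_B$, let $E'_z$ consist of the edges of $E'$ that $z$ does not cover. Return

$$B\cup\bigcup_{z\in V_B}R_{q-1}(E'_z).$$

Suppose that $D$ covers this set and $|D|\le q$. Some $z\in D$ covers at least $t$ edges of $B$, so $z\in V_B$. As $z$ covers no edge of $E'_z$, the set $D\setminus\{z\}$ covers $R_{q-1}(E'_z)$. By induction it covers $E'_z$, and so $D$ covers $E'$.

The number of recursive calls is bounded. Each call adds a bounded number of edges and scans the lists $H(e)$, $e\in E'$, a bounded number of times. □

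**Proposition 3.5.** *Let $G$ belong to a fixed class of bounded expansion. In time $O(n)$ one can compute an induced subgraph $K$ and a set $F\subseteq E(K)$ such that $|V(K)|\le c_1\tau$ and $\tau(K,F)=\tau$, where $c_1\ge1$ depends only on the class. Any set $D\subseteq V(K)$ that covers $F$ can be converted in time $O(n)$ into a hub cover of $G$ of size at most $|D|$.*

*Proof.* **Step 1: an initial cover.** Start with $S=\emptyset$ and scan the edges. Whenever an edge $e$ is not covered by $S$, call it *picked*, choose an end $u_e$, and add $W_1[u_e]$ to $S$. The final set $S$ is a hub cover. The vertices $u_e$ are distinct, because $u_e$ enters $S$ and covers all its incident edges.

Suppose a vertex $h$ covers the picked edges $e_1,\dots,e_j$, listed in scanning order. For $i<j$ we have $h\notin W_1[u_{e_i}]$, since otherwise $e_j$ would not have been picked. As $h\in N[u_{e_i}]$, the vertex $u_{e_i}$ is a smaller neighbor of $h$. Hence $j\le c$. So at most $c\tau$ edges are picked, and $|S|\le c^2\tau$.

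**Step 2: types.** Put $X=W_2[S]$ and $Y=W_3[X]$. Both sets have size $O(\tau)$. Define

$$A(h)=W_2[h]\cap X\quad(h\notin X),\qquad T(u)=W_3[u]\cap X\quad(u\notin Y).$$

We call $A(h)$ the *type* of $h$. These sets have two properties.

(a) *The set $A(h)$ covers every edge that $h$ covers.* Let $e=uv$ be covered by $h$ and by $s\in S$. After omitting repetitions, $h,u,s$ is a walk of length at most 2. Its smallest vertex lies in $W_2[h]\cap W_2[s]\subseteq A(h)$. Each of $h$, $u$ and $s$ covers $e$, so this vertex does.

(b) *Let $u\notin Y$ and $h\in N[u]$. If $h\in X$, then $h\in T(u)$. Otherwise $A(h)\subseteq T(u)$.* Take $z=h$ in the first case and any $z\in A(h)$ in the second. Some walk of length at most 2 from $h$ to $z$ has smallest vertex $z$. Extending it to $u$ gives a walk of length at most 3 whose smallest vertex is $u$ or $z$. If it were $u$, then $u\in W_3[z]\subseteq Y$. So it is $z$, and $z\in T(u)$.

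Call a vertex set *normal* if it contains at most $c$ vertices of each type. If a set contains more than $c$ vertices of type $A$, replace all of them by the members of $A$. This does not increase the size, and by (a) every covered edge stays covered. The added vertices lie in $X$ and have no type. One pass over the types therefore makes any set normal in time $O(n)$.

**Step 3: the required edges.** Let $E_0$ be the set of edges with both ends in $Y$. For each other edge, choose an end $u\notin Y$ and place the edge in the class $E_{T(u)}$. By Lemma 3.3 there are $O(\tau)$ classes. With $q=c+c2^c$, put

$$F=E_0\cup\bigcup_T R_q(E_T).$$

Then $|F|=O(\tau)$. Since the classes are disjoint, Lemma 3.4 computes $F$ in time $O(n)$.

We claim that every normal set $D$ that covers $F$ is a hub cover. It covers $E_0$. For a class $E_T$, let

$$D_T=(D\cap T)\cup\{h\in D\setminus X: A(h)\subseteq T\}.$$

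Normality and $|T|\le c$ give $|D_T|\le q$. By (b), every vertex of $D$ that covers an edge of $E_T$ lies in $D_T$. So $D_T$ covers $R_q(E_T)$, and by Lemma 3.4 it covers $E_T$. This proves the claim. The conversion in the statement is the normalization of Step 2.

**Step 4: the vertices.** Let $U$ be the set of ends of edges in $F$. The edges of $F$ that a vertex $h$ covers are determined by $N[h]\cap U$. If $h\notin W_1[U]$, then $h\notin U$ and $h$ is larger than all its neighbors in $U$. In that case $N[h]\cap U=W_1[h]\cap U$.

Keep all of $W_1[U]$. Among the other vertices, keep one for each value of $W_1[h]\cap U$. By Lemma 3.3, the kept vertices induce a graph $K$ with $O(\tau)$ vertices. Every vertex of $G$ covers the same edges of $F$ as some kept vertex, so $\tau(K,F)\le\tau$. The conversion gives the reverse inequality. □

### 3.3. The Approximation Algorithm and Its Guarantee

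Let $(K,F)$ be as in Proposition 3.5, and let $Z\subseteq V(K)$. The components of $K-Z$ are called *pieces*. For a piece $P$, let $F_P$ be the set of edges of $F$ in $P$ that $Z$ does not cover. Let $D_P$ be an optimal solution of (1)–(3) for $(P,F_P)$. The lists $H(e)$ give all the sets $F_P$ in time $O(n)$.

**Lemma 3.6.** *The set $D=Z\cup\bigcup_PD_P$ covers $F$, and $\tau\le|D|\le\tau+|Z|$.*

*Proof.* An edge of $F$ that $Z$ does not cover has both ends in one piece $P$, and then $D_P$ covers it. So $D$ covers $F$, and $|D|\ge\tau(K,F)=\tau$.

Let $D^*$ be optimal for $(K,F)$. A vertex of $D^*$ that covers an edge of $F_P$ lies outside $Z$ and is equal or adjacent to a vertex of $P$. It therefore lies in $P$. Hence $|D_P|\le|D^*\cap V(P)|$, and summing over the pieces gives the upper bound. □

Planar pieces are solved by the usual separator recursion.

**Lemma 3.7.** *On a planar graph with $s$ vertices, model (1)–(3) can be solved in time $2^{O(\sqrt s)}$ and space $O(s)$.*

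*Proof.* We solve the more general problem in which the solution must lie in a given set $L$ of allowed vertices. Instances of bounded size are solved directly. Otherwise, find in linear time a vertex partition $A,B,C$ with no edge between $A$ and $B$, with $|A|,|B|\le2s/3$, and with $|C|\le\sqrt{8s}$ (Lipton and Tarjan, 1979).

Enumerate the part of the solution in $C\cap L$, and discard the required edges that it covers. A remaining edge with an end in $A$ must be covered from $A$, and likewise for $B$. At most $3|C|$ edges lie inside $C$, and we enumerate which of $A$ and $B$ is to cover each remaining one.

Each of these at most $2^{4|C|}$ choices leaves two independent instances. One is on $A\cup C$ with allowed set $A\cap L$, and the other is on $B\cup C$ with allowed set $B\cap L$. We keep the best feasible outcome. Each instance has at most $2s/3+\sqrt{8s}$ vertices, so the sizes decrease geometrically along the recursion. The exponents therefore sum to $O(\sqrt s)$, and the space sums to $O(s)$. □

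To choose $Z$, we use Theorem 1 of Klein et al. (2013). Given a biconnected triangulated plane graph with $N$ vertices and any $r$ above an absolute constant, it covers the edges by $O(N/r)$ regions. Each region has at most $r$ vertices, of which $O(\sqrt r)$ are shared with other regions. The running time is $O(N)$, independently of $r$. The result is called an *$r$-division*, and the shared vertices are its *boundary*.

To recognize equal pieces, we use the encoding idea of Turán (1984). Embed a piece $P$, choose a spanning tree, and walk once around the tree. Write "(" and ")" at the first and second traversal of a tree edge. Write "[" and "]" on passing the first and second end of any other edge. Mark an opening symbol if its edge belongs to $F_P$.

The parentheses determine the tree. The brackets are properly nested, because the other edges do not cross, so they determine those edges. This *code* therefore determines $(P,F_P)$, with the vertices numbered in order of first visit. It has length at most $6|V(P)|$, uses six letters, and is computed in linear time.

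Algorithm 1 collects the steps. In it, $\beta$ is a sufficiently large absolute constant.

> **Algorithm 1**
>
> 1. **Input:** a planar graph $G$ and an integer $k\ge1$.
> 2. Compute $(K,F)$ by Proposition 3.5, and set $r\leftarrow\lceil\beta k^2\rceil$.
> 3. If $|V(K)|\le r$, set $Z\leftarrow\emptyset$. Otherwise let $Z$ be the boundary of an $r$-division of a triangulation of $K$.
> 4. Group the pieces of $K-Z$ by their codes.
> 5. Solve one piece of each group by Lemma 3.7.
> 6. Copy each solution to the other pieces of its group, using the vertex numbers.
> 7. **Return** the hub cover obtained from $Z\cup\bigcup_PD_P$ by Proposition 3.5.

**Theorem 3.8.** *For every planar graph and every integer $k\ge1$, Algorithm 1 returns a hub cover of size at most $\frac{k+1}{k}\tau$. It is deterministic, uses space $O(n)$, and runs in time*

$$O(n)+\min\{2^{O(k)}\tau,\;2^{O(k^2)}\}.$$

*Proof.* We have $|Z|=O(|V(K)|/\sqrt r)=O(\tau/(k\sqrt\beta))$, which is at most $\tau/k$ for large $\beta$. Lemma 3.6 and Proposition 3.5 give feasibility and the ratio.

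Embedding (Hopcroft and Tarjan, 1974) and triangulation take linear time. The added edges are used only to find $Z$. The codes have total length $O(|V(K)|)$ over a fixed alphabet, so a trie groups them in linear time. All lines other than line 5 thus take time and space $O(n)$.

A vertex outside the boundary lies in a single region, together with all its incident edges. Every piece therefore has at most $r$ vertices, and Lemma 3.7 solves it in time $2^{O(k)}$ and linear space. The number of groups is at most $|V(K)|\le c_1\tau$. It is also at most the number of possible codes, which is at most $7^{6r}=2^{O(k^2)}$. Multiplying the number of groups by $2^{O(k)}$ bounds the cost of line 5. □

### 3.4. Computational Considerations

Theorem 3.8 lets the accuracy grow with the input while the time stays linear. If only the optimal value is wanted, the additive term drops further.

**Corollary 3.9.** *On planar graphs one can compute:*

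*(a) a hub cover of size $(1+O(1/\sqrt{\log n}))\tau$ in time $O(n)$;*

*(b) a minimum hub cover in time $O(n)+2^{O(\sqrt\tau)}$;*

*(c) a number that lies within $\tau/k$ of $\tau$ with probability at least $3/4$, in expected time $O(n)+2^{O(k)}$.*

*Proof.* For (a), take $k=\max\{1,\lfloor c_0\sqrt{\log n}\rfloor\}$ with $c_0>0$ small enough that $2^{O(k^2)}=O(n)$. For (b), apply Lemma 3.7 to $(K,F)$ and convert the solution.

For (c), run lines 2 and 3 with $2k$ in place of $k$. By Lemma 3.6, $|Z|+\sum_P|D_P|$ is within $\tau/(2k)$ of $\tau$. Let $p\le c_1\tau$ be the number of pieces. If $p=0$, return $|Z|$. Otherwise solve $\ell=\lceil(4c_1kr)^2\rceil$ independent, uniformly chosen pieces, and estimate $\sum_P|D_P|$ by $p$ times their mean optimum. This estimate is unbiased, and its standard deviation is at most $pr/\sqrt\ell\le\tau/(4k)$. By Chebyshev's inequality, its error exceeds $\tau/(2k)$ with probability at most $1/4$. □

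For the accuracy in (a), the layer decomposition bound is $n\,2^{O(\sqrt{\log n})}$.

## 4. Approximating MHC on Graphs with Strongly Sublinear Separators

Let $\mathcal C$ be a class closed under subgraphs. It has *strongly sublinear separators* if there are constants $a>0$ and $0<\delta<1$ such that each $s$-vertex member has a set of at most $as^{1-\delta}$ vertices whose removal leaves components with at most $2s/3$ vertices. Every proper minor-closed class is an example. Such classes have bounded expansion (Dvořák and Norin, 2016), so Proposition 3.5 and Lemma 3.6 apply. It remains to find $Z$ and to group the pieces.

We use two known facts.

**(F1)** There is $b\ge1$ such that, for every $\rho\ge1$, each $s$-vertex member of $\mathcal C$ has a set of at most $bs\rho^{-\delta}$ vertices whose removal leaves components with at most $\rho$ vertices. This is the argument of Lipton and Tarjan (1980). Separate every component of size $x>\rho$ recursively, and charge $ax^{-\delta}$ to each of its vertices. The charges to one vertex total at most $a\rho^{-\delta}/(1-(2/3)^\delta)$.

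**(F2)** (Saranurak and Wang, 2019, Theorem 1.2.) Given a graph with $m$ edges and $0<\phi<1$, a randomized algorithm runs in time $O(\phi^{-1}m\log^4m)$ and, with high probability, returns a vertex partition with two properties. First, $O(\phi m\log^3m)$ edges join different parts. Second, whenever a part is split into $U_1$ and $U_2$, at least $\phi\min\{\operatorname{vol}U_1,\operatorname{vol}U_2\}$ edges join $U_1$ to $U_2$. Here $\operatorname{vol}$ is the sum of degrees in the whole graph. We make isolated vertices singleton parts, and we need only success probability $1/2$.

The algorithm in (F2) is too slow to run on the entire graph. We first contract connected clusters, an idea of Frederickson (1987), and then sample edges, in the manner of Karger (1999).

**Lemma 4.1.** *There are constants $Q_0$ and $\gamma$, depending only on $\mathcal C$, with the following property. Let $J\in\mathcal C$ have $s$ vertices and maximum degree $\Delta$, and let $Q\ge\max\{Q_0,\Delta,\log_2s\}$ be an integer. In expected time $O(s)$, independently of $Q$, one can find at most $s/Q$ vertices whose removal leaves components with at most $Q^\gamma$ vertices.*

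*Proof.* We take $Q_0\ge32$ and $\gamma\ge13$. Components can be treated separately, so assume that $J$ is connected and $s>Q^{13}$. Let $m<cs$ be its number of edges.

**Construction.** Process a rooted spanning tree from the leaves upward, and detach the remaining subtree of a vertex as soon as it has at least $Q^{12}$ vertices. Together with what is left at the root, this partitions $V(J)$ into connected *clusters*. Each has at most $Q^{13}$ vertices, and their number is $\nu\le2s/Q^{12}$.

Sample each edge of $J$ independently with probability $Q^{-9}$. Abandon the trial if more than $8m/Q^9$ edges are sampled, which has probability at most $1/8$. Form a bipartite graph $\Gamma$ with one node for each cluster and one for each sampled edge. Each sampled edge is adjacent to the one or two clusters that contain its ends.

The graph $\Gamma$ has $O(s/Q^9)$ edges, and the logarithm of this number is $O(Q)$. Applying (F2) to $\Gamma$ with $\phi=Q^{-5}$ therefore takes time $O(s)$. Suppose that it succeeds. The union of the clusters in one part is called a *block* of $J$.

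**Few edges join different blocks.** The partition cuts $O(s/Q^{11})$ edges of $\Gamma$, which is less than $s/(2Q^{10})$ when $Q_0$ is large. The node of a sampled edge between different blocks is incident with a cut edge of $\Gamma$. So fewer than $s/(2Q^{10})$ sampled edges join different blocks.

Now fix any partition of the clusters that cuts more than $s/Q$ edges of $J$. By the Chernoff bound, it cuts fewer than $s/(2Q^{10})$ sampled edges with probability at most $\exp(-s/(8Q^{10}))$. There are at most $\nu^\nu\le\exp(2s/Q^{11})$ partitions of the clusters. As $Q\ge32$, the probability that this happens for any of them is at most $\exp(-2s/Q^{11})<1/4$. Outside this event, at most $s/Q$ edges of $J$ join different blocks.

**The blocks are small.** Put $\rho=(bQ^{33})^{1/\delta}$, and suppose a block consists of $t\ge3\rho$ clusters. It has at most $tQ^{13}$ vertices. By (F1), removing at most $tQ^{-20}$ of them breaks it into components with at most $\rho$ vertices. Call a cluster *hit* if it contains a removed vertex. At most

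$$tQ^{-20}\cdot Q^{13}\cdot Q=tQ^{-6}$$

edges of $J$ are incident with hit clusters.

Every other cluster is connected and so lies in a single component. Group these clusters by component, and make each hit cluster a group of its own. Each group has at most $\rho\le t/3$ clusters. The groups can thus be divided into two sides, each with at least $t/3$ clusters. Every edge of $J$ between the sides is incident with a hit cluster.

Extend this division to the corresponding part of $\Gamma$. Place each sampled-edge node on the side of one of its neighbors in the part, or on either side if it has none. At most $tQ^{-6}$ edges of $\Gamma$ join the two sides. Each side has volume at least $t/3$, since the part contains no isolated node. As $tQ^{-6}<\phi t/3$, this contradicts (F2). Every block therefore has fewer than $3\rho Q^{13}$ vertices, which is at most $Q^\gamma$ for a suitable $\gamma$.

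**Repetition.** A trial meets both bounds with probability at least $1-\frac18-\frac12-\frac14=\frac18$, and both can be checked in time $O(s)$. Repeat until they hold, and output one end of each edge between different blocks. □

**Theorem 4.2.** *Let $\mathcal C$ be a fixed subgraph-closed class with strongly sublinear separators. There is a randomized algorithm that, given $G\in\mathcal C$ and an integer $k\ge1$, always returns a hub cover of size at most $\frac{k+1}{k}\tau$ and runs in expected time $O(n)+2^{k^{O(1)}}$.*

*Proof.* Compute $(K,F)$ by Proposition 3.5. Put $N=|V(K)|$ and $j=\lceil3c_1k\rceil$. We build $Z$ in three rounds.

1. Remove the vertices of degree greater than $2cj$.
2. Apply Lemma 4.1 to the remaining graph with $Q_1=\lceil\max\{Q_0,2cj,\log_2N\}\rceil$.
3. Apply Lemma 4.1 to each resulting component with $Q_2=\lceil\max\{Q_0,2cj,\gamma\log_2Q_1\}\rceil$.

The third round is valid because each component has at most $Q_1^\gamma$ vertices. Each round removes at most $N/j$ vertices; for the first, this holds because $K$ has fewer than $cN$ edges. Hence $|Z|\le3N/j\le\tau/k$. The expected time is $O(n)$, and every piece has at most

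$$R=Q_2^\gamma=O(\max\{k,\log\log n\})^\gamma$$

vertices.

Number the vertices of each piece consecutively from 1. Encode $(P,F_P)$ by its adjacency lists, with the required edges marked. The codes have total length $O(N)$ over an alphabet of size $O(R)$, so lexicographic sorting groups equal codes in time $O(N+R)$ (Aho et al., 1974).

There are $2^{O(R\log R)}$ possible codes. Solving one piece per group by exhaustive search therefore takes total time $2^{O(R\log R)}$. This is $2^{k^{O(1)}}$ if $k\ge\log\log n$, and it is $2^{(\log\log n)^{O(1)}}=O(n)$ otherwise. Copy the solutions within the groups. Lemma 3.6 and Proposition 3.5 then give a hub cover of size at most $\tau+\tau/k$. □

## 5. Conclusion

For unweighted MHC on planar graphs, the cost of accuracy can be added to the cost of reading the input instead of multiplying it. The ratio $(k+1)/k$ takes time $O(n)+2^{O(k^2)}$, and the algorithm never exceeds the $2^{O(k)}n$ bound of layer decomposition. With randomization and a larger additive term, truly linear time is possible on all subgraph-closed classes with strongly sublinear separators. These are worst-case results with large constants, and we have not tested the algorithms computationally.

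One gap remains in the planar case. Under the Exponential Time Hypothesis, Corollary 3.2 excludes a deterministic scheme with additive term $2^{O(k^{1-\eta})}$. Corollary 3.9 reaches $2^{O(k)}$, but only for estimating the optimal value. We do not know whether a cover itself can be produced in time $O(n)+2^{o(k^2)}$.

## References

Aho, A. V., Hopcroft, J. E., Ullman, J. D., 1974. The Design and Analysis of Computer Algorithms. Addison-Wesley.

Alber, J., Fellows, M. R., Niedermeier, R., 2004. Polynomial-time data reduction for dominating set. Journal of the ACM 51, 363–384.

Baker, B. S., 1994. Approximation algorithms for NP-complete problems on planar graphs. Journal of the ACM 41, 153–180.

Borradaile, G., Le, H., Zheng, B., 2018. Designing practical PTASes for minimum feedback vertex set in planar graphs. arXiv:1804.07869.

Buchsbaum, A. L., Kaplan, H., Rogers, A., Westbrook, J. R., 1998. Linear-time pointer-machine algorithms for least common ancestors, MST verification, and dominators. In: STOC.

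Bumpus, B. M., Downey, R., Eagling-Vose, T., et al., 2026. $O(n+f(k))$: Truly linear FPT. arXiv:2606.02492.

Dawar, A., Grohe, M., Kreutzer, S., Schweikardt, N., 2006. Approximation schemes for first-order definable optimisation problems. In: LICS, pp. 411–420.

Drange, P. G., Dregi, M. S., Fomin, F. V., et al., 2016. Kernelization and sparseness: the case of dominating set. In: STACS. arXiv:1411.4575.

Dvořák, Z., 2013. Constant-factor approximation of the domination number in sparse graphs. European Journal of Combinatorics 34, 833–840.

Dvořák, Z., 2020. Baker game and polynomial-time approximation schemes. In: SODA, pp. 2227–2240.

Dvořák, Z., Norin, S., 2016. Strongly sublinear separators and polynomial expansion. SIAM Journal on Discrete Mathematics 30, 1095–1101.

Fabiański, G., Pilipczuk, M., Siebertz, S., Toruńczyk, S., 2019. Progressive algorithms for domination and independence. In: STACS.

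Fomin, F. V., Lokshtanov, D., Raman, V., Saurabh, S., 2011. Bidimensionality and EPTAS. In: SODA.

Frederickson, G. N., 1987. Fast algorithms for shortest paths in planar graphs, with applications. SIAM Journal on Computing 16, 1004–1022.

Har-Peled, S., Quanrud, K., 2017. Approximation algorithms for polynomial-expansion and low-density graphs. SIAM Journal on Computing 46, 1712–1744.

Hopcroft, J., Tarjan, R., 1974. Efficient planarity testing. Journal of the ACM 21, 549–568.

Jamil, H. M., 2011. Computing subgraph isomorphic queries using structural unification and minimum graph structures. In: SAC, pp. 1053–1058.

Karger, D. R., 1999. Random sampling in cut, flow, and network design problems. Mathematics of Operations Research 24, 383–413.

Klein, P. N., Mozes, S., Sommer, C., 2013. Structured recursive separator decompositions for planar graphs in linear time. In: STOC. arXiv:1208.2223.

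Korhonen, T., Lokshtanov, D., Saurabh, S., 2026. Courcelle's theorem in truly linear FPT. arXiv:2607.11230.

Lipton, R. J., Tarjan, R. E., 1979. A separator theorem for planar graphs. SIAM Journal on Applied Mathematics 36, 177–189.

Lipton, R. J., Tarjan, R. E., 1980. Applications of a planar separator theorem. SIAM Journal on Computing 9, 615–627.

Marx, D., 2007. On the optimality of planar and geometric approximation schemes. In: FOCS.

Philip, G., Raman, V., Sikdar, S., 2012. Polynomial kernels for dominating set in graphs of bounded degeneracy and beyond. ACM Transactions on Algorithms 9.

Sampathkumar, E., Neeralagi, P. S., 1985. The neighbourhood number of a graph. Indian Journal of Pure and Applied Mathematics 16, 126–132.

Saranurak, T., Wang, D., 2019. Expander decomposition and pruning: faster, stronger, and simpler. In: SODA. arXiv:1812.08958.

Turán, G., 1984. On the succinct representation of graphs. Discrete Applied Mathematics 8, 289–294.

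van Bevern, R., Hartung, S., Kammer, F., Niedermeier, R., Weller, M., 2011. Linear-time computation of a linear problem kernel for dominating set on planar graphs. In: IPEC.

Yelbay, B., Birbil, Ş. İ., Bülbül, K., Jamil, H. M., 2016. Approximating the minimum hub cover problem on planar graphs. Optimization Letters 10, 33–45.
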